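# How Many Switches Does It Take to Schedule a Cascade?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner presents an idea to $n$ areas in an order fixed in advance. Each area sees all earlier decisions. It follows the majority if the margin has reached its threshold, and otherwise follows its own random preference. Areas with equal thresholds and acceptance probabilities have the same type. Hajiaghayi, Mahini, and Sawant showed that an optimal order may need more than a constant number of switches between types. In their example, however, the loss decays exponentially with the number of switches allowed.

We show that the loss can be unbounded, and we find a sharp transition in it. Fix a number $\tau\ge2$ of types. With at most $2\tau-3$ switches, the expected number of adopters can fall short of the optimum by a factor polynomial in $n$. With any constant number of switches that is at least $2\tau-2$, the worst-case factor is $\Theta(\sqrt{\log n})$. Even for two types, a constant fraction of the optimum can require $\Omega(\sqrt{\log n})$ switches. Conversely, for fixed $\tau$, we prove that $(\log n/\varepsilon)^{O(1)}$ switches always achieve a $1-\varepsilon$ fraction of the optimum. This gives a quasi-polynomial-time approximation scheme for the problem with a constant number of types.

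## 1 Introduction

When a product or an opinion reaches different communities at different times, the early reactions shape the later ones. A good reception attracts imitators, and so does a bad one. The order in which the communities are approached can therefore decide the outcome.

We study this effect in the *full propagation* model of Hajiaghayi, Mahini, and Sawant [6]. A society has $n$ areas, and area $v$ has a threshold $c_v$ and an initial acceptance probability $p_v$. When its turn comes, the area compares the numbers of earlier acceptances and rejections. If one side leads by at least $c_v$, the area joins that side. Otherwise it accepts with probability $p_v$. A *non-adaptive spreading strategy* is a permutation of the areas, and the planner wants one that maximizes the expected number of adopters. All strategies in this paper are non-adaptive.

The pair $(p_v,c_v)$ is the *type* of $v$. Areas of one type are interchangeable, so a strategy is a sequence of types. A *run* is a maximal stretch of one type, and a *switch* is a boundary between runs. For instance, $(1,1,2,1)$ has three runs and two switches. A strategy with few switches amounts to a few campaigns, each aimed at one kind of audience, and the best such strategy can be found by enumeration. We ask how much the planner gives up by using only these strategies.

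### 1.1 Related Work

The decision rule goes back to Arthur [3]. Chierichetti, Kleinberg, and Panconesi [5] introduced the scheduling problem, with one type on an arbitrary graph. Martin, Schoenebeck, and Wellman [7] studied strategic agents and sharpened the bounds of [5] for non-adaptive schedules.

The closest work is [6], which introduced multiple types. Under full propagation, it gives polynomial-time algorithms to evaluate a strategy and, for a constant number of types, to find the best adaptive strategy. For the non-adaptive problem it considers allowing only a constant number $\sigma$ of switches, and its Theorem 2 shows that this can miss the optimum. In the instance used there, the cascade is settled within $2i$ steps with probability at least $1-2^{-i}$. Copying the start of the optimal strategy therefore loses only an $O(2^{-\sigma/2})$ fraction of the adopters. This leaves open whether type switching gives an approximation scheme with $\sigma$ depending only on the accuracy and the number of types. We know of no stronger lower bound, and of no earlier approximation scheme for this non-adaptive problem.

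Switching budgets have been studied in online learning [1] and in bandits, where they also cause phase transitions [11]. There the switches respond to feedback, which our planner never receives. Antoniadis et al. [2] obtain an approximation scheme for a different stochastic scheduling problem by simulating an optimal policy with a structured one that stays ahead of it. Section 5 is in a similar spirit. We also use three classical techniques: the likelihood-ratio treatment of overshoot in sequential analysis [10], exponential tilting for lower bounds on tails [4], and the greedy algorithm and duality for matroids [8].

### 1.2 Our Results

Let $\mathrm{OPT}$ be the largest expected number of adopters over all strategies. Let $\mathrm{OPT}_\sigma$ be the largest over strategies with at most $\sigma$ switches. For $\sigma\ge\tau-1$, let $R(n,\tau,\sigma)$ be the supremum of $\mathrm{OPT}/\mathrm{OPT}_\sigma$ over societies with $n$ areas, at most $\tau$ types, and $\mathrm{OPT}>0$.

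Our first result shows that no constant number of switches guarantees any constant fraction of the optimum.

**Theorem 1.** *There is a constant $\kappa>0$ such that, for every sufficiently large $n$, some society with $n$ areas of two types satisfies*
$$\mathrm{OPT}\ge\Big(1+\frac{\kappa\sqrt{\ln n}}{\sigma}\Big)\mathrm{OPT}_\sigma\qquad\text{for all }1\le\sigma\le n^{\kappa}.$$

We prove this in Section 3. If the budget is below $2\tau-2$, the loss can be much larger.

**Theorem 2.** *For fixed $\tau\ge2$ and $\tau-1\le\sigma\le2\tau-3$, we have $R(n,\tau,\sigma)=\Omega\big(n^{2/(\tau(\tau-1))}\big)$.*

One more switch removes the polynomial loss. From then on, Theorem 1 is tight for every constant budget.

**Theorem 3.** *For all $\tau$ and $n\ge2$, we have $R(n,\tau,2\tau-2)=O(\tau\sqrt{\log n})$. Hence $R(n,\tau,\sigma)=\Theta(\sqrt{\log n})$ for all fixed $\tau\ge2$ and $\sigma\ge2\tau-2$.*

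Both theorems are proved in Section 4. Finally, Section 5 shows that the number of switches needed for near-optimality is only polylogarithmic.

**Theorem 4.** *For each $\tau$ there is a constant $C_\tau$ with the following property. If a society has $n\ge3$ areas of at most $\tau$ types, $0<\varepsilon\le1/2$, and $\sigma\ge(\ln n/\varepsilon)^{C_\tau}$, then $\mathrm{OPT}_\sigma\ge(1-\varepsilon)\mathrm{OPT}$. For fixed $\tau$ and $\varepsilon$ and rational inputs, a strategy with this guarantee can be found in quasi-polynomial time.*

Thus, **for a fixed number $\tau\ge2$ of types and a fixed accuracy, $(\log n)^{\Theta(1)}$ switches are necessary in the worst case and always sufficient.** We do not determine the exponent. Our lower bound on it is $1/2$, and our constant $C_\tau$ is much larger.

## 2 Notation and Preliminaries

Give the areas independent *preferences* $\xi_v\in\{-1,1\}$ with $\Pr(\xi_v=1)=p_v$. Count an acceptance as $1$ and a rejection as $-1$. The *height* $I_t$ is the sum of the first $t$ decisions. An area that meets height $x$ is *forced to accept* if $x\ge c_v$ and *forced to reject* if $x\le-c_v$. Otherwise it is *free* and decides $\xi_v$.

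We write $\mathrm{val}(\pi)$ for the expected number of adopters under strategy $\pi$, and put $p^*=\max_vp_v$. Any type can be scheduled first, so $\mathrm{OPT}_\sigma\ge p^*$ for $\sigma\ge\tau-1$.

We use three properties of the process throughout.

- A decision is nondecreasing in both the height and the preference.
- If all remaining thresholds are at most $b$, a height of at least $b$ only rises, and a height of at most $-b$ only falls.
- Whether an area is free is determined before its preference is revealed. Wald's identity therefore applies to the free areas of a type.

Besides the Chernoff and Hoeffding bounds, we need two standard facts. The first is gambler's ruin. For $\theta>0$ and positive integers $g,h$, a $\pm1$ walk from $0$ with up-probability $1/(1+e^\theta)$ reaches $h$ with probability $e^{-\theta h}$. It reaches $h$ before $-g$ with probability at least $e^{-\theta h}(1-e^{-\theta g})$.

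The second is the local limit theorem (see [9, Section 2]). If $F$ is a sum of independent Bernoulli variables with mean $\phi$ and variance $s^2>0$, then for every integer $k$, with an absolute implied constant,
$$\Pr(F=k)=\frac{1}{s\sqrt{2\pi}}e^{-(k-\phi)^2/(2s^2)}+O(s^{-2}).\tag{1}$$

The following lemma lets us assume that $p^*$ is not too small. Its proof is in Appendix A.1.

**Lemma 1.** *Let $0<\delta<1$ and $0<p^*<\delta/n^3$. Multiply all acceptance probabilities by a common factor so that $p^*$ becomes $\delta/n^3$. For every $\sigma\ge\tau-1$, this changes $\mathrm{OPT}/\mathrm{OPT}_\sigma$ by a factor of at most $\big(\frac{1+\delta}{1-\delta}\big)^2$.*

## 3 A Lower Bound for Two Types

Our society has *independent* areas, which perform a random walk with a slight negative drift, and a much larger number of *followers*. If a run of followers is scheduled while the walk is above their threshold, it starts a cascade. If the walk is below their threshold, a short run changes almost nothing. Each run thus tests the walk, although the planner never sees the result. A walk that reaches the threshold stays there only briefly, at an unpredictable time, so many tests are needed to catch it.

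Let $N=\lfloor n^{1/30}\rfloor$ and $L=\ln N$, and set
$$\theta=N^{-10},\quad \theta'=N^{-7},\quad r=N^9,\quad D=\lceil L/\theta\rceil,\quad M=N^{16}\lceil18LN^4\rceil .$$
There are $M$ independent areas, of type $(1/(1+e^{\theta}),\,n)$. They are always free. The other $n-M$ areas are followers, of type $(1/(1+e^{\theta'}),\,D)$.

Let $S_m$ be the sum of the preferences of the first $m$ independent areas, and let $U_i$ be the corresponding sum for the first $i$ followers. The mean steps of $S$ and $U$ are $-\tanh(\theta/2)$ and $-\tanh(\theta'/2)$. We extend both to infinite walks.

**Lemma 2.** *In this society, $\mathrm{OPT}\ge(1-O(1/N))\,n/N$.*

*Proof.* Schedule $M/N^{16}$ rounds, each consisting of $N^{16}$ independent areas and then $N^{11}$ followers. Put the remaining followers at the end. The rounds use $O(LN^{15})$ followers and $O(LN^{20})$ areas in all.

Let $E$ be the event that $S$ reaches $D+2r$ within $M$ steps and before reaching $-(D-r)$. The process $e^{\theta S_m/2}$ is a supermartingale with mean $\cosh(\theta/2)^{-m}$. Hence
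$$\Pr\Big(\sup_{m\ge M}S_m\ge0\Big)\le\cosh(\theta/2)^{-M}\le e^{-\theta^2M/9}\le N^{-2}.$$
Gambler's ruin now gives
$$\Pr(E)\ge e^{-\theta(D+2r)}\big(1-e^{-\theta(D-r)}\big)-N^{-2}=(1-O(1/N))/N .$$

Consider also the following three events.

- (a) $U_i\ge-r$ throughout the rounds.
- (b) Within its first $M$ steps, $S$ falls by at most $r$ over any interval of at most $N^{16}$ steps.
- (c) Within its first $M$ steps, $S$ falls by at most $N^{11}$ over any interval.

The expected falls are $O(LN^8)$, $O(N^6)$, and $O(LN^{10})$, each less than half the permitted fall. By Hoeffding's inequality and a union bound, all three events hold except with probability $e^{-\Omega(N^2/L)}$.

Suppose they hold together with $E$, and consider the round in which $S$ first reaches $D+2r$. As long as no follower has been forced to reject, the height is at least the current value of $S+U$. In the earlier rounds this value exceeds $-D$, so no follower is forced to reject in them. By (a) and (b), the followers of the present round start at height at least $D$. They all accept and raise the height to at least $D+N^{11}$. By (c), the height never again falls below $D$. At least $n-O(LN^{20})$ areas therefore accept. ∎

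**Proof of Theorem 1.** Let $\pi$ have at most $\sigma$ switches, where $1\le\sigma\le N^{1/20}$. Let $H$ be the event that some follower is forced to accept.

We first show that few areas accept unless $H$ occurs. Let $Y$ count the free followers before the first forced acceptance, or all free followers if $H$ fails. Just after any of these decides, the height is at least $-D$. Their preferences therefore sum to at least $-(D+M)$. Wald's identity gives $\mathbb EY\le(D+M)/\tanh(\theta'/2)=O(LN^{27})$. If $H$ fails, there are at most $M+Y$ adopters. Thus
$$\mathrm{val}(\pi)\le n\Pr(H)+O(n/N^2).\tag{2}$$

Call $m$ a *test* if some run of followers is preceded by exactly $m$ independent areas. There are at most $\sigma$ tests. Put $D'=D-r$, and let $T$ be the first test with $S_T\ge D'$, or $\infty$ if there is none. Before the first forced acceptance, the height is at most the current value of $S+U$. Also, $U$ stays below $r$ except with probability $e^{-\theta'r}=e^{-N^2}$. Hence
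$$\Pr(H)\le\Pr(T<\infty)+e^{-N^2}.\tag{3}$$

Let $Q$ be the law of $S$ with its up and down probabilities exchanged. The true probability of a path of length $m$ is $e^{-\theta S_m}$ times its probability under $Q$. Define the overshoot $W=\theta(S_T-D')$, with $W=\infty$ if $T=\infty$. Then
$$\Pr(T<\infty)=e^{-\theta D'}\,\mathbb E_Qe^{-W}\le\frac{e^{1/N}}{N}\,\mathbb E_Qe^{-W}.\tag{4}$$

Under $Q$, the drift over the first $L/\theta^2$ steps is at most $L/(2\theta)$, whereas $D'\ge0.95L/\theta$. By the maximal form of Hoeffding's inequality,
$$Q(T\le L/\theta^2)\le e^{-0.45^2L/2}\le N^{-1/10}.$$
For $m>L/\theta^2$, equation (1) shows that each value of $S_m$ has $Q$-probability at most $C\theta/\sqrt L$, for an absolute constant $C$. The interval $[D',D'+u/\theta]$ contains at most $u/\theta+1$ integers. Put $x=\sqrt L/(C\sigma)$. A union bound over the tests gives
$$Q(W\le u)\le N^{-1/10}+\min\{1,(u+\theta)/x\}\qquad(u\ge0).$$
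Consequently,
$$\mathbb E_Qe^{-W}=\int_0^\infty e^{-u}Q(W\le u)\,du\le N^{-1/10}+e^\theta\,\frac{1-e^{-x}}{x}\le N^{-1/10}+\frac{e^\theta}{1+x/2}.$$

Combining this with (2)–(4) and Lemma 2, we obtain
$$\frac{\mathrm{OPT}_\sigma}{\mathrm{OPT}}\le\frac1{1+x/2}+O(N^{-1/10})\le\frac1{1+x/4}.$$
The last step holds for large $n$ because the two fractions differ by $\Omega(\min\{x,1/x\})=\Omega(N^{-1/20})$. Since $L=\Theta(\ln n)$, the theorem follows. ∎

## 4 Strategies with a Constant Number of Switches

### 4.1 Fewer than $2\tau-2$ Switches

We construct a society in which every type but one must be split. One area of each such type helps to start the cascade, and the others are needed to continue it.

**Proof of Theorem 2.** Let $K=\tau(\tau-1)/2$ and $\eta=n^{-1/K}$, with $n$ large. Type $1$ has probability $0$ and threshold $c_1=\tau-1$. For $2\le k\le\tau$, type $k$ has probability $\eta^{k-1}$ and threshold $c_k=\tau+k-1$. Each type below $\tau$ has two areas, and all other areas have type $\tau$.

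Schedule one area of each of the types $2,\dots,\tau$, and then the rest in increasing order of type. With probability $\eta^K=1/n$, the first $\tau-1$ areas accept. Every later area is then forced to accept. Thus $\mathrm{OPT}\ge1$.

Now fix any strategy. Give each free acceptance of type $k$ the *weight* $k-1$. Suppose the height reaches $c_\tau$ in an outcome of total weight at most $K$. When it first reaches $c_k$, for $k\ge2$, the types below $k$ have contributed at most $2(k-1)$. So at least $\tau-k+1$ areas of types $k,\dots,\tau$ have accepted, all freely. Summing over $k$ shows that the total weight is at least $K$. Equality holds, so there is exactly one free acceptance of each type $2,\dots,\tau$.

No acceptance is forced below height $\tau-1$, so these $\tau-1$ areas come first. Below height $\tau+1$, only type $1$ can be forced to accept, so its two areas come next. Each of the types $2,\dots,\tau$ occurs again later. The strategy therefore has at least $2\tau-1$ runs.

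Hence, under a strategy $\pi$ with at most $2\tau-3$ switches, an outcome of weight at most $K$ never reaches $c_\tau$. Such an outcome has at most $2\tau+K$ adopters, and it has none if its weight is zero.

Each of the first $K+1$ free acceptances occurs before the height reaches $\pm c_\tau$. It is preceded by at most $2\tau+K$ acceptances, so it lies among the first $C=2(2\tau+K)+c_\tau$ positions. The weight is therefore positive with probability at most $C\eta$, and it exceeds $K$ with probability at most $2^C\eta^{K+1}$. We conclude that
$$\mathrm{val}(\pi)\le(2\tau+K)C\eta+n2^C\eta^{K+1}=O(\eta).\qquad∎$$

### 4.2 At Least $2\tau-2$ Switches

We bound the adopters of each type by a Chernoff estimate, and then nearly attain that estimate with at most two runs of each type. Let $\psi_v(\lambda)=\mathbb Ee^{\lambda\xi_v}$. For a set $X$ of areas and an integer $d\ge1$, define
$$\Gamma(X,d)=\inf_{\lambda\ge0}e^{-\lambda d}\prod_{v\in X}\max\{1,\psi_v(\lambda)\}.$$
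Put $g(\gamma)=\gamma/\sqrt{\ln(e/\gamma)}$ for $0<\gamma\le1$, and $g(0)=0$. The next lemma is proved in Appendix A.2.

**Lemma 3.** *There is an absolute constant $0<a\le1$ such that, for all $X$ and $d$, some $Y\subseteq X$ satisfies $\Pr(\sum_{v\in Y}\xi_v\ge d)\ge a\,g(\Gamma(X,d))$.*

We also need to avoid a negative cascade along the way.

**Lemma 4.** *For all $X$ and $d$, some $Y\subseteq X$ has the following property in every ordering. With probability at least $\frac{a^4}{16}g(\Gamma(X,d))$, the partial sums of its preferences stay above $-d$ and the total is at least $d$.*

*Proof.* Put $P=\frac{a^4}{8}g(\Gamma(X,d))$, and assume $P>0$. By Lemma 3, there is an inclusion-minimal $Y\subseteq X$ whose sum is at least $d$ with probability at least $P$. Fix an ordering of $Y$. Let $Y'$ be $Y$ without its first area, and let $\gamma=\Gamma(Y',d)$. Minimality and Lemma 3 give $P>a\,g(\gamma)\ge a\gamma^{3/2}$.

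A path that visits $-d$ and ends at $d$ or higher gains at least $2d$ after its first visit. Condition on the time of that visit. The remaining areas belong to $Y'$, so the Chernoff bound limits the probability of this gain to
$$\inf_{\lambda\ge0}e^{-2\lambda d}\prod_{v\in Y'}\max\{1,\psi_v(\lambda)\}\le\gamma^2\le(P/a)^{4/3}\le P/2.$$
The required event thus has probability at least $P/2$. ∎

**Proof of Theorem 3.** By Lemma 1, we may assume $p^*\ge1/(2n^3)$. Fix a type $j$, with $n_j$ areas, probability $p$, and threshold $c$. We show that under any strategy the expected number of adopters of type $j$ is $O(\sqrt{\log n})\,\mathrm{OPT}_{2\tau-2}$. Summing over the types gives the upper bound, and Theorem 1 gives the matching lower bound.

**Step 1: Ladders.** Call a set of areas a *ladder* if its members can be assigned distinct levels in $\{0,\dots,c-1\}$, each at least the member's threshold. Ladders are the independent sets of a transversal matroid. Write its rank as $c-d$. Thresholds are positive, so $d\ge1$. Call a set *spare* if it is disjoint from some basis. Spare sets are the independent sets of the dual matroid.

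Choose a basis $F^*$ greedily in nondecreasing order of $p_v$. Let $X$ be its complement, and let $\Gamma=\Gamma(X,d)$. The $i$-th smallest threshold in $F^*$ is at most $d+i-1$. Every threshold in $X$ is at least $d$, since an area with a smaller threshold could join $F^*$ at level $d-1$.

The basis $F^*$ has minimum weight for every weight function that is nondecreasing in $p_v$. Using the nonnegative weights $\ln\max\{1,\psi_v(\lambda)\}$, we obtain
$$\prod_{v\in X'}\max\{1,\psi_v(\lambda)\}\le\prod_{v\in X}\max\{1,\psi_v(\lambda)\}\qquad\text{for all spare }X'\text{ and }\lambda\ge0.\tag{5}$$

**Step 2: Two strategies with few switches.** Take $Y\subseteq X$ from Lemma 4. Schedule $Y$ first, and then all other areas in nondecreasing order of threshold. Keep each type contiguous within each part. If the first type of the second part occurs in $Y$, put it last in $Y$. This gives at most $2\tau-1$ runs.

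On the event of Lemma 4, no area of $Y$ is forced to reject, so the height after $Y$ is at least $d$. In particular, at least half of $Y$ accepts. The second part contains $F^*$, so its first $c-d$ areas are forced to accept. The height is then at least $c$, and all remaining areas of type $j$ accept. There are at least $n_j/2$ adopters in total. Hence
$$\mathrm{OPT}_{2\tau-2}=\Omega(n_j\,g(\Gamma)).\tag{6}$$

The second strategy uses one run per type and starts with type $j$. Put $\mu=\max\{0,1-2p\}$, and read $c/0$ as $\infty$. After $t\le n_j$ steps, the height stopped at $\pm c$ has mean at least $-\mu t$. It therefore equals $-c$ with probability at most $\frac12+\frac{\mu t}{2c}$, which is at most $\frac34$ for $t\le c/(2\mu)$. Otherwise the next area of type $j$ accepts with probability at least $p$. Hence
$$\mathrm{OPT}_{2\tau-2}\ge\frac p4\min\Big\{n_j,\frac{c}{2\mu}\Big\}.\tag{7}$$

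**Step 3: An arbitrary strategy.** Among the first $t$ areas, let $f_t$ count the forced acceptances, and let $Z_t$ be the sum of the free decisions, with $Z_0=0$. Let $Z'_t$ be the same sum with type $j$ omitted. Let $T$ be the first time $t$ at which
$$f_t+\max_{0\le s\le t}Z_s\ge c\qquad\text{or}\qquad Z'_t\ge c,$$
with $T=\infty$ if there is none. We claim that $\Pr(T<\infty)\le2\Gamma$.

As each free area arrives, *mark* it if the marked set would remain spare. This choice does not depend on the area's preference. If $\tilde Z_t$ is the sum of the marked preferences so far, then
$$e^{\lambda\tilde Z_t}\Big/\prod_{v\text{ marked by time }t}\max\{1,\psi_v(\lambda)\}$$
is a nonnegative supermartingale. By (5) and the maximal inequality, $\tilde Z$ reaches $d$ with probability at most $\Gamma$.

Suppose the first condition holds for the first time at $t$. Let $h$ be the maximum of $Z$ so far, attained at time $s$. Then $h+f_t=c$. The $i$-th forced acceptance has threshold at most $h+i-1$, so the forced acceptances form a ladder. Extend this ladder to a basis by adding $h-d$ areas.

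The free areas up to time $s$ become spare once the added areas are removed. The areas marked by time $s$ form a maximal spare subset of these free areas, and in a matroid all such subsets have the same size. So at most $h-d$ of them are unmarked, and $\tilde Z_s\ge d$. The first condition thus has probability at most $\Gamma$.

For the second condition, repeat the marking using only free areas outside type $j$. Any set becomes spare after removing its members in $F^*$, so at most $c-d$ of these areas are unmarked. Thus $Z'_t\ge c$ again makes the marked sum reach $d$. This proves the claim.

For $t<T$ we have $I_t\le Z_t+f_t<c$. So no area of type $j$ is forced to accept up to time $T$. Let $G$ count the free areas of type $j$ up to time $\min\{T,n\}$. Just after any of them decides, $I_t\ge-c$, while $f_t<c$ and $Z'_t<c$. Their preferences therefore sum to at least $-3c$, and Wald's identity gives $\mu\,\mathbb EG\le3c$. The expected number of adopters of type $j$ is at most
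$$n_j\Pr(T<\infty)+p\,\mathbb EG\le2n_j\Gamma+p\min\{n_j,3c/\mu\}.$$

By (7), the second term is at most $24\,\mathrm{OPT}_{2\tau-2}$. If $\Gamma\le n^{-4}$, the first term is at most $4p^*\le4\,\mathrm{OPT}_{2\tau-2}$. Otherwise $\Gamma\le g(\Gamma)\sqrt{1+4\ln n}$, and (6) completes the proof. ∎

## 5 Near-Optimal Strategies with Polylogarithmically Many Switches

We rearrange an optimal strategy one type at a time, starting with the largest threshold. Areas of that type remain free until the cascade is settled, so their decisions form an ordinary random walk. Grouping them does no harm if the rearranged process has a small lead over the original. We show that such a lead costs little probability.

A *sequence* is a list of at most $n$ areas, which may be executed from any integer height. Let $h(u,x)$ be the final height when sequence $u$ starts at $x$. Throughout, $k$ is an integer that exceeds both $1+\ln n$ and a sufficiently large absolute constant, and $V:\mathbb Z\to[0,1]$ is nondecreasing. A random rearrangement $u'$ of $u$, drawn independently of the preferences, is *$k$-good for $V$* if
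$$\mathbb EV(h(u',x))\ge e^{-1/k}\,\mathbb EV(h(u,x))-e^{-k}\qquad\text{for every }x.$$

Two successive $2k$-good rearrangements give a $k$-good one. Good rearrangements can also be *concatenated*. Let $u=u_1\cdots u_r$ and $V_i(x)=\mathbb EV(h(u_{i+1}\cdots u_r,x))$, which is nondecreasing. Independently replace each $u_i$ by a rearrangement that is $rk$-good for $V_i$. Making the replacements from left to right, and using $re^{-rk}\le e^{-k}$, shows that the result is $k$-good for $V$.

In the next three lemmas, $B$ is a type with probability $\beta$ and threshold $b$, and every area has threshold at most $b$. To *gather* a sequence, move its $B$-areas to the end if $\beta\le1/2$ and to the front otherwise. The order among the $B$-areas, and among the other areas, is preserved. Put $\omega=1$ in the first case and $\omega=-1$ in the second. Thus $\omega\xi_v$ has mean at most zero for a $B$-area.

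**Lemma 5.** *Let $w'$ be obtained by gathering $w$. Execute $w$ from $x$ with $B$-preferences $\xi_1,\dots,\xi_\ell$, and execute $w'$ from $x'\ge x$ with $B$-preferences $\xi'_i\ge\xi_i$. All other preferences agree. Suppose the first execution stays above $-b$ and the second stays below $b$. If every prefix and suffix of $(\omega\xi_i)$ has sum at most $x'-x$, then the final heights satisfy*
$$z'-z\ge x'-x+\sum_i(\xi'_i-\xi_i).$$
*If instead $w'=w$, the conclusion holds without the condition on prefixes and suffixes.*

*Proof.* If $w'=w$, monotonicity keeps both executions strictly between $-b$ and $b$. All $B$-areas are then free, and every other decision is at least as large in the second execution. This gives the conclusion.

For the gathered sequence, let $S_m$ and $S'_m$ be the partial sums of $\xi$ and $\xi'$. Let $A_i$ and $A'_i$ be the sums of the decisions of the first $i$ other areas in the two executions. Let $y_i$ be the height of the second execution after $i$ areas of its non-$B$ part.

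If $\omega=1$, then $y_i=x'+A'_i$. If $\omega=-1$, the prefix condition gives $x'+S'_m\ge x>-b$ for all $m$. In that case all $B$-areas are free in the second execution, and $y_i=x'+S'_\ell+A'_i$. The prefix condition in the first case, and the suffix condition in the second, yield
$$y_i\ge x+S_m+A'_i\qquad\text{for all }i,m.\tag{8}$$

We now follow the first execution. We claim that each $B$-area is free, and that each other decision is at most its counterpart in the second execution. Suppose this holds so far. By (8), the current height satisfies $x+S_m+A_i\le y_i<b$. If the next area has type $B$, it is free. Otherwise monotonicity applies to it. This proves the claim, so $z=x+S_\ell+A$ and $A'\ge A$, where $A$ and $A'$ are the totals.

If $\omega=1$, the suffix condition gives $x'+A'+S'_m\ge z>-b$ for all $m$. So the $B$-areas of the second execution are free in this case too. In both cases $z'=x'+S'_\ell+A'$, as required. ∎

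Call $V$ *flat* if it is constant on $x\ge b$ and constant on $x\le-b$.

**Lemma 6.** *Every sequence $u$ has a random rearrangement with at most $2k^{14}$ runs of type $B$ that is $k$-good for all flat $V$ simultaneously.*

*Proof.* We couple the original and rearranged executions from the same starting height, and call their final heights $z$ and $z'$. If the original is ever at or below $-b$, or the rearranged one is ever at or above $b$, then $V(z')\ge V(z)$ by flatness. In comparing them we may therefore assume the height conditions of Lemma 5.

**Case 1: $\min\{\beta,1-\beta\}\ge k^{-2}$.** Leave $u$ unchanged through its first $k^{14}$ areas of type $B$. Cut the rest into blocks, so that a block preceded by $m$ areas of type $B$ contains $\lfloor m/k^{12}\rfloor$ of them. The last block may contain fewer. Gather each block. There are at most $4k^{12}\ln n+1\le k^{14}$ blocks.

For the moment, raise the probability of the $m$-th $B$-area in the rearranged execution by $\gamma_m=k^{-5}/\sqrt m$. Couple the preferences, independently for each $m$, so that $\xi'_m\ge\xi_m$, with strict inequality with probability $\gamma_m$.

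Consider a block preceded by $m\ge k^{14}$ areas of type $B$, and put $\Delta=k^{-5}\sqrt m\ge k^2$. The expected number of earlier strict inequalities is at least $\Delta$. By the Chernoff bound, $\sum_{i\le m}(\xi'_i-\xi_i)\ge\Delta$ except with probability $e^{-k^2/8}$. By Hoeffding's inequality, a given prefix or suffix of $(\omega\xi_i)$ in the block has sum above $\Delta$ with probability at most $\exp(-\Delta^2k^{12}/(2m))=e^{-k^2/2}$.

Over all blocks, these failures have probability at most $3ne^{-k^2/8}\le e^{-k}/2$. If none occurs, Lemma 5 applies to the unchanged part and then to each block in turn. It gives $V(z')\ge V(z)$.

It remains to undo the increase in probabilities. The log-likelihood ratio of the raised law to the true law is $\sum_m\ln(1+\zeta_m)\le\sum_m\zeta_m$. Here $\zeta_m=\gamma_m/\beta$ if $\xi'_m=1$, and $\zeta_m=-\gamma_m/(1-\beta)$ otherwise. Under the raised law,
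$$|\zeta_m|\le\frac{k^{-3}}{\sqrt m},\qquad\mathbb E\zeta_m=\frac{\gamma_m^2}{\beta(1-\beta)}\le\frac{2k^{-8}}m .$$
Since $\sum_{m\le n}1/m\le k$, Hoeffding's inequality shows that $\sum_m\zeta_m>1/k$ with probability at most $e^{-k^3/8}\le e^{-k}/2$. Outside this event, returning to the true law costs a factor of at most $e^{1/k}$. So the rearrangement is $k$-good.

**Case 2: $\min\{\beta,1-\beta\}<k^{-2}$.** Let $M$ be the number of $B$-areas. If $M\le2k^3$, leave $u$ unchanged. Otherwise choose $i$ and $i'$ uniformly from $\{0,\dots,k^3-1\}$. Gather the stretch from the $(i+1)$-th to the $(M-i')$-th $B$-area. At most $2k^3$ runs of type $B$ remain. Use the same preferences in both executions.

Call a $B$-area *exceptional* if $\omega\xi_v=1$, which has probability less than $k^{-2}$. By the Chernoff bound, except with probability $ne^{-k^{3/2}}\le e^{-k}$, every $k^3$ consecutive $B$-areas include at most $k^{3/2}$ exceptional ones. Fix such preferences. Any interval of $(\omega\xi_m)$ with positive sum then has length at most $k^3$.

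Call $i$ *bad* if an interval with positive sum starts at $i+1$. Repeatedly take such an interval at the leftmost bad starting point not yet covered. This covers all bad starting points by disjoint intervals within the first $2k^3$ areas of type $B$. More than half of each interval is exceptional, so at most $4k^{3/2}$ values of $i$ are bad. The same argument applies to $i'$ from the other end.

With probability at least $1-8k^{-3/2}\ge e^{-1/k}$, therefore, no prefix or suffix of the gathered stretch has positive sum. Lemma 5 and monotonicity then give $V(z')\ge V(z)$. ∎

Flat functions ignore when the cascade is settled. We recover enough of this information by cutting the sequence at a few deadlines.

**Lemma 7.** *For every sequence $u$ and every nondecreasing $V$, some random rearrangement is $k$-good for $V$ and has $k^{O(1)}$ runs of type $B$.*

*Proof.* Round $V$ down to the set $\{0\}\cup\{e^{-i/(2k)}:0\le i\le4k^2\}$. The result $\hat V$ satisfies $V\ge\hat V\ge e^{-1/(2k)}V-e^{-2k}$. It is a nonnegative combination, of total weight at most one, of the constant $1$ and $O(k^2)$ indicators $\mathbf 1[\,\cdot\ge y]$.

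For each such $y$, let $y'$ be the nearest integer in $[1-b,b]$, and put $t_y=|u|-|y-y'|$. Suppose $t_y\ge0$. In every rearrangement, the final height is at least $y$ exactly when the height at time $t_y$ is at least $y'$. This holds because steps have size one, and outside $(-b,b)$ they always point away from zero. The indicator $\mathbf 1[\,\cdot\ge y']$ is flat. If $t_y<0$, the starting height alone determines whether the final height is at least $y$.

Cut $u$ at the nonnegative times $t_y$, producing $r=O(k^2)$ pieces. Apply Lemma 6 independently to each piece with parameter $2rk$. When we concatenate for a flat function, all the intermediate functions $V_i$ are flat. Each prefix ending at a cut is therefore $2k$-good for every flat function. Hence the whole rearrangement is $2k$-good for each indicator, and so for $\hat V$. By the rounding bounds it is $k$-good for $V$. It has at most $2r(2rk)^{14}$ runs of type $B$. ∎

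**Proof of Theorem 4.** We claim that every sequence with at most $\tau$ types has, for every $V$ and admissible $k$, a $k$-good rearrangement with at most $k^{e_\tau}$ runs. Here $e_\tau$ depends only on $\tau$.

The claim is trivial for $\tau=1$. For $\tau\ge2$, apply Lemma 7 with parameter $2k$ to a type $B$ of largest threshold. In each outcome, the runs of $B$ and the stretches outside them form $r=k^{O(1)}$ pieces, each with at most $\tau-1$ types. Apply the induction hypothesis to these pieces with parameter $2rk$, and concatenate. We have made two successive $2k$-good rearrangements, and at most $r(2rk)^{e_{\tau-1}}$ runs remain. This proves the claim.

By Lemma 1 with $\delta=\varepsilon/20$, it suffices to prove $\mathrm{OPT}_\sigma\ge(1-\varepsilon/2)\mathrm{OPT}$ when $p^*\ge\delta/n^3$. Apply the claim to an optimal strategy, with starting height $0$ and with $V(x)=(n+x)/(2n)$ truncated to $[0,1]$. At the final height, $V$ is the fraction of adopters. Some outcome $\pi'$ of the rearrangement thus satisfies
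$$\mathrm{val}(\pi')\ge e^{-1/k}\,\mathrm{OPT}-ne^{-k}.$$
Take $k=\lceil C\ln n/\varepsilon\rceil$ for a large absolute constant $C$. Since $\mathrm{OPT}\ge\delta/n^3$, the right side is at least $(1-\varepsilon/2)\mathrm{OPT}$. The number of runs is at most $k^{e_\tau}\le(\ln n/\varepsilon)^{C_\tau}$ for a suitable $C_\tau$.

Finally, there are at most $(\tau n)^{\sigma+1}$ type sequences with at most $\sigma$ switches. Each can be evaluated in polynomial time by dynamic programming over the height [6, Theorem 5]. Trying all of them gives the algorithm. ∎

## A Missing Proofs

### A.1 Proof of Lemma 1

Let $a_v(\pi)$ be the number of adopters when $v$ alone has preference $1$. Put $\ell(\pi)=\sum_v(p_v/p^*)a_v(\pi)$. Scaling changes neither $\ell$ nor the partition into types.

There are no adopters if all preferences are $-1$. The probability that $v$ alone has preference $1$ lies between $p_v(1-np^*)$ and $p_v$. Two or more preferences equal $1$ with probability at most $(np^*)^2/2$. Both before and after scaling, therefore,
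$$|\mathrm{val}(\pi)-p^*\ell(\pi)|\le n^3(p^*)^2\le\delta p^*.$$
Some strategy with at most $\tau-1$ switches starts with an area of probability $p^*$, and it has $\ell(\pi)\ge1$. So each of $\mathrm{OPT}/p^*$ and $\mathrm{OPT}_\sigma/p^*$ lies within a factor $1\pm\delta$ of the corresponding maximum of $\ell$. Taking ratios proves the lemma. ∎

### A.2 Proof of Lemma 3

Write $\Gamma=\Gamma(X,d)$. Areas with $p_v=0$ may be discarded. If at least $d$ areas have $p_v=1$, take those. Otherwise set them aside to be added to the final subset, and lower $d$ by their number. Neither reduction changes $\Gamma$, so assume $0<p_v<1$ for all $v$.

If $|X|<d$, then $\Gamma=0$. If $|X|=d$, letting $\lambda\to\infty$ gives $\Gamma\le\prod_vp_v$, and $Y=X$ works. So assume $|X|>d$. The convex function
$$\Phi(\lambda)=-\lambda d+\sum_{v\in X}\max\{0,\ln\psi_v(\lambda)\}$$
then attains its minimum $\ln\Gamma$ at some $\lambda\ge0$, which we fix. Put $\psi_v=\psi_v(\lambda)$, $q_v=1-p_v$, and $\tilde q_v=q_ve^{-\lambda}/\psi_v$. Let $Q$ be the product law with $Q(\xi_v=-1)=\tilde q_v$. The derivative of $\ln\psi_v$ at $\lambda$ is $\mathbb E_Q\xi_v=1-2\tilde q_v$.

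**Choosing the set.** We find $Y\subseteq X$ such that
$$\psi_v\ge1\text{ and }\tilde q_v\le\tfrac12\ \ (v\in Y),\qquad\prod_{v\in Y}\psi_v=\Gamma e^{\lambda d},\qquad d-1<\sum_{v\in Y}\mathbb E_Q\xi_v\le d.\tag{9}$$
Suppose $\lambda>0$. The function $\ln\psi_v$ is convex and vanishes at zero, so $\psi_v\ge1$ implies $\mathbb E_Q\xi_v\ge0$. The one-sided derivatives of $\Phi$ give
$$\sum_{\psi_v>1}\mathbb E_Q\xi_v\le d\le\sum_{\psi_v\ge1}\mathbb E_Q\xi_v.$$
Start with the areas having $\psi_v>1$. Add those with $\psi_v=1$ one at a time, stopping before the mean exceeds $d$. Each adds at most one, so (9) holds. If $\lambda=0$, the right derivative gives $\sum_{p_v\ge1/2}(2p_v-1)\ge d$. In that case start with the empty set and add these areas in the same way. In both cases $|Y|\ge d$.

Put $J=\ln(e/\Gamma)$. For $v\in Y$ we have $\tilde q_v\le q_ve^{-\lambda}$. The Bernoulli relative entropy satisfies $\mathrm{KL}(\tilde q\,\|\,q)\ge(q-\tilde q)^2/(2q)$ for $\tilde q\le q$. By (9),
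$$J\ge\sum_{v\in Y}(\lambda\mathbb E_Q\xi_v-\ln\psi_v)=\sum_{v\in Y}\mathrm{KL}(\tilde q_v\|q_v)\ge\frac{(1-e^{-\lambda})^2}{2}\sum_{v\in Y}q_v.\tag{10}$$

**Correcting the parity.** If $|Y|-d$ is even, put $Y'=Y$ and $m=1$. Otherwise obtain $Y'$ by deleting an area with the smallest $\psi_v$, and let $m$ be that value. Let $F$ count the negative preferences in $Y'$. Put $\phi=\mathbb E_QF$ and $f=(|Y'|-d)/2$. Then $f$ is a nonnegative integer, $f\le\phi<f+1$, and $\phi\le\sum_{v\in Y}q_v$. Changing measure gives
$$P:=\Pr\Big(\sum_{v\in Y'}\xi_v\ge d\Big)=\frac\Gamma m\sum_{i=0}^fe^{-2\lambda i}\,Q(F=f-i).\tag{11}$$

For $0\le i\le\min\{f,\sqrt\phi\}$, we have $Q(F=f-i)=\Omega(1/\sqrt{1+\phi})$. When $\phi$ exceeds a large constant, this follows from (1), since the variance lies in $[\phi/2,\phi]$. For bounded $\phi$, the inequalities $\tilde q_v\le1/2$ give
$$Q(F=0)\ge4^{-\phi},\qquad(t+1)\,Q(F=t+1)\ge(\phi-t/2)\,Q(F=t).$$
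These imply $Q(F=t)\ge8^{-\phi}$ for all integers $0\le t\le\phi$.

**Case 1: $\lambda\le1$.** Here $m\le e$. Keeping the terms of (11) with $i\le\min\{f,\sqrt\phi,1/\lambda\}$ gives
$$P=\Omega\Big(\frac{\Gamma}{1+\lambda\sqrt{1+\phi}}\Big).$$
By (10), $\lambda^2(1+\phi)=O(J)$.

**Case 2: $\lambda>1$.** The term $i=0$ gives $P=\Omega\big(\Gamma/(m\sqrt{1+\phi})\big)$, and (10) gives $\sum_{v\in Y}q_v=O(J)$. If no area was deleted, then $m^2(1+\phi)=O(J)$ immediately. Otherwise $|Y|\ge d+1$, so (9) gives $\sum_{v\in Y}\tilde q_v\ge1/2$. Also $m^2\le e^\lambda\psi_v$ for every $v\in Y$. Hence
$$m^2(1+\phi)\le3m^2\sum_{v\in Y}\tilde q_v\le3\sum_{v\in Y}q_v=O(J).$$

In both cases $P=\Omega(\Gamma/\sqrt J)=\Omega(g(\Gamma))$, so $Y'$ is the required subset. ∎
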